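# Exact Throughput Optimality of SRPT and FCFS in M/G/1 Queues with Customer Abandonments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive scheduling of one server with Poisson arrivals and exponential patience times. Wu, Ayhan and Down showed that the Shortest Remaining Expected Processing Time (SREPT) policy maximizes throughput for Erlang service times. We extend their theorem in two directions. When service times are known, Shortest Remaining Processing Time is exactly optimal for every service time distribution. When they are unknown, First Come First Served is exactly optimal for every distribution with increasing hazard rate. Both results hold for all arrival and abandonment rates, under the long-run average criterion and every discounted criterion. We also give a three-phase distribution for which no stationary policy is optimal at all abandonment rates, which answers a question of the same authors.

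## 1 Introduction

When customers are impatient, the order of service determines how many of them are served at all. Work spent on a customer who later leaves is wasted, and every customer who is passed over may be lost. This paper asks which of the classical single-server scheduling rules remain exactly optimal under these conditions.

Without abandonments the theory is well developed. Schrage [8] proved that Shortest Remaining Processing Time (SRPT) minimizes the queue length on every sample path. For unknown service times, Righter, Shanthikumar and Yamazaki [7] proved that First Come First Served (FCFS) minimizes the mean sojourn time when the distribution is new better than used in expectation. For general distributions the Gittins policy is optimal in the M/G/1 queue; see Scully and Harchol-Balter [9]. These arguments use the fact that a waiting customer does not change state, which fails once customers can abandon.

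Much of the work on impatient customers is therefore asymptotic or concerns a relaxation. Atar, Giat and Shimkin [2] established the asymptotic optimality of the $c\mu/\theta$ rule with many servers. Aalto [1] derived Whittle indices for service times with decreasing hazard rate. Dong and Ibrahim [4] proved that SRPT maximizes throughput in the overloaded many-server limit, in a model where only waiting customers abandon.

Exact results are scarcer. Down, Koole and Lewis [5] and Bhulai, Blok and Spieksma [3] gave conditions under which a priority rule is optimal for exponential customer classes. The closest work to ours is that of Wu, Ayhan and Down [11], where every customer, including the one in service, abandons at rate $\theta$. Their main theorem states that SREPT maximizes long-run throughput for Erlang service times with observable phases. They also deduce the observable hyperexponential case from [3]. They leave more general distributions open, and ask whether an optimal policy can be chosen independently of $\theta$.

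In our model arrivals are Poisson, waiting customers abandon at rate $\theta>0$, and the customer in service abandons at rate $\theta_0\in[0,\theta]$. The choice $\theta_0=\theta$ is the model of [11]. The choice $\theta_0=0$ is the model of [4] with one server and exponential patience. We prove the following.

1. For every $\theta_0\in[0,\theta]$, SREPT is optimal when service consists of consecutive exponential phases with arbitrary rates and an arbitrary random starting phase (Theorem 2.1). Consequently, **SRPT is optimal for every service time distribution** (Theorem 3.1).
2. For $\theta_0=\theta$, SREPT is optimal for every Coxian distribution whose completion rates do not decrease as service progresses (Theorem 2.2). Consequently, when service times are unknown, **FCFS is optimal for every distribution with increasing hazard rate** (Theorem 3.2).
3. In general the optimal policy depends on $\theta$, even if the expected remaining service time decreases during service (Theorem 4.1).

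Theorems 2.1 and 2.2 each contain the Erlang theorem of [11], and their proofs do not rely on it. We know of no earlier exact optimality result for SRPT or FCFS with general service times in this model.

From [11] we take the idea of deriving equations for differences of the value function and reading off their signs. Treating a high-priority busy period as a single step is familiar from bandit theory; see Tsitsiklis [10]. The main new ingredients are two estimates on the marginal value of server time, Lemmas 2.3 and 2.6.

## 2 Systems With Coxian Service Times

We begin with finitely many observable phases. General distributions are obtained in Section 3 by a limit.

### 2.1 Problem Formulation

Customers arrive in phase $l\in\{1,\dots,K\}$ according to independent Poisson processes with rates $\lambda_l\ge0$. While in service, a customer in phase $l$ completes at rate $h_l$ and moves to phase $l-1$ at rate $\nu_l$. Here $\nu_1=0$ and $\mu_l:=h_l+\nu_l>0$. Put $\eta=\theta-\theta_0$.

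A policy may preempt, idle, or split the server's effort, in which case the transition rates are the corresponding convex combinations. It may use the past, as well as any side information that leaves the transition rates unchanged. The state is the vector $s\in\mathbb N^K$ of phase counts. With $C(t)$ the number of completions by time $t$, define
$$
J_\alpha(s,\pi)=\mathbb E_s^\pi\int_0^\infty e^{-\alpha t}\,dC(t),\qquad g(s,\pi)=\liminf_{t\to\infty}\frac{\mathbb E_s^\pi C(t)}{t}.
$$
We call a policy *optimal* if it maximizes $g$ and also maximizes $J_\alpha$ for every $\alpha>0$. In this section this is required for every initial state.

Throughout this section we assume
$$
h_1\ge h_2\ge\dots\ge h_K. \tag{2.1}
$$
Let $S_l$ be the remaining service requirement in phase $l$. The phase processes $X,X'$ of two continuously served customers with $X_0\le X'_0$ admit the following *monotone coupling*. Both complete together at rate $h_{X'}$, and $X$ completes alone at rate $h_X-h_{X'}$. Phase changes are simultaneous when $X=X'$ and independent otherwise. The order $X\le X'$ is preserved, so $S_l$ is stochastically nondecreasing in $l$. Hence SREPT, with ties resolved toward the lower phase, serves a customer in phase
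$$
a_s=\min\{l:s_l>0\},\qquad\text{with } a_0=\infty \text{ for the empty state.}
$$

Let $e_l$ be the $l$th unit vector. The generator of the system with an idle server is
$$
Lf(s)=\sum_l\lambda_l\,[f(s+e_l)-f(s)]+\theta\sum_l s_l\,[f(s-e_l)-f(s)].
$$
Fix $\alpha>0$ and put $\beta=\alpha+\theta$. Let $V(s)=J_\alpha(s,\mathrm{SREPT})$, so that $0\le V\le h_1/\alpha$. Define $\Delta_0=1$ and
$$
\Delta_l(r)=V(r+e_l)-V(r),
$$
$$
D_l(r+e_l)=h_l[1-\Delta_l(r)]+\nu_l[\Delta_{l-1}(r)-\Delta_l(r)]+\eta\,\Delta_l(r).
$$
Thus $D_l(s)$ is the advantage of serving phase $l$ over idling. Let $M(s)=D_{a_s}(s)$ and $M(0)=0$. We think of $M$ as the marginal value of server time. All these functions are bounded. The evaluation equation of SREPT is
$$
(\alpha-L)V=M. \tag{2.2}
$$
Subtracting (2.2) at $r$ from (2.2) at $r+e_l$ gives
$$
(\beta-L)\Delta_l(r)=M(r+e_l)-M(r). \tag{2.3}
$$

In every process below, the jump rates grow at most linearly in the number of customers, and that number increases only through Poisson arrivals. The processes are therefore non-explosive, and Dynkin's formula applies to bounded functions.

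**Lemma 2.1** *Suppose that, for every $\alpha>0$, we have $M\ge0$, and $D_l(s)\le M(s)$ whenever $s_l>0$. Then SREPT is optimal.*

*Proof.* Let $s(t)$ be the state under a policy $\pi$, and let $u_l(t)$ be the effort given to phase $l$. By Dynkin's formula and (2.2),
$$
J_\alpha(s,\pi)=V(s)+\mathbb E_s^\pi\int_0^\infty e^{-\alpha t}\Big[\sum_l u_l(t)D_l(s(t))-M(s(t))\Big]dt\le V(s).
$$
Since $\alpha J_\alpha=\alpha^2\int_0^\infty e^{-\alpha t}\,\mathbb E C(t)\,dt$, we also have
$$
g(s,\pi)\le\liminf_{\alpha\downarrow0}\alpha J_\alpha(s,\pi), \tag{2.4}
$$
with equality when $\mathbb E C(t)/t$ converges. It converges under SREPT, because abandonments bring the system to the empty state in finite expected time. ∎

### 2.2 Optimality of SREPT for consecutive phases

In this subsection $h_l=0$ for $l\ge2$. The rates $\lambda_l$ and $\mu_l$ and the value $\theta_0\in[0,\theta]$ are arbitrary.

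#### 2.2.1 Proof of $M\ge0$

**Lemma 2.2** *We have $1\ge\Delta_1\ge\dots\ge\Delta_K\ge0$. In particular, $M\ge0$.*

*Proof.* Replace $V$ by $V^t(s)=\mathbb E_s\int_0^te^{-\alpha u}\,dC(u)$, computed under SREPT. Within this proof, $\Delta_l$ and $M$ are defined from $V^t$. The backward equation reads $\partial_tV^t=(L-\alpha)V^t+M$.

Set $\Delta_{K+1}=0$, $\mu_{K+1}=0$ and $e_0=e_{K+1}=0$. Put $Z_l=\Delta_{l-1}-\Delta_l$ for $1\le l\le K+1$. For $k=a_s$ we have
$$
M(s)=\mu_kZ_k(s-e_k)+\eta\sum_{j>k}Z_j(s-e_k). \tag{2.5}
$$
Taking differences in the backward equation gives $\partial_tZ_l=(L-\beta)Z_l+F_l$, where
$$
F_l(r)=\beta\mathbf 1_{l=1}+M(r+e_{l-1})-M(r+e_l).
$$
If $a_r<l$, SREPT serves phase $a_r$ in both states. Then $F_l(r)=(Q-L)Z_l(r)$, where $Q$ is the generator under SREPT. If $a_r\ge l$, then
$$
F_l(r)=(\eta-\mu_l)Z_l(r)+\begin{cases}\beta-\eta+M(r),&l=1,\\ \mu_{l-1}Z_{l-1}(r),&l\ge2.\end{cases}
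$$
Let $Q_l$ be the generator that agrees with $Q$ at states with $a_r<l$ and with $L$ elsewhere. We have shown that
$$
\partial_tZ_l=Q_lZ_l-(\beta+\mu_l\mathbf 1_{a_r\ge l})Z_l+H_l .
$$
By (2.5) and $\beta>\eta$, each $H_l(r)$ is a nonnegative constant plus a nonnegative linear combination of values of the $Z_j$. The sum of the coefficients is bounded by a constant $c$.

At $t=0$ we have $Z_1=1$ and $Z_l=0$ for $l\ge2$. Let $\varepsilon(t)=\sup_{l,r}\max\{-Z_l(r),0\}$ at horizon $t$, which is a bounded function of $t$. The Feynman–Kac formula gives $\varepsilon(t)\le c\int_0^t\varepsilon(u)\,du$, so $\varepsilon=0$ by Gronwall's inequality. Now let $t\to\infty$. ∎

#### 2.2.2 Proof of $D_j\le M$

Fix $k$ and let $\mathcal X_k=\{y:a_y\ge k\}$. Let $L_k$ be $L$ with the arrivals to phases below $k$ removed, and let $Y_t$ be the chain on $\mathcal X_k$ with generator $L_k$.

For $l\le k$, consider a system that starts with one customer in phase $l$, receives only the arrivals to phases below $k$, and uses SREPT. Let $\tau_l$ be the time at which it first empties. Let $\rho_l$ be its expected discounted number of completions up to and including that time. Taking $Y$ independent of $\tau_l$, define
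$$
P_lf(y)=\mathbb E_y\big[e^{-\alpha\tau_l}f(Y_{\tau_l})\big].
$$
From state $y+e_l$ with $y\in\mathcal X_k$, SREPT first performs such a busy period; if $l=k$, we break ties in favor of the added customer. Meanwhile the other customers only arrive and abandon. Hence
$$
V(y+e_l)=\rho_l+P_lV(y),\qquad y\in\mathcal X_k,\ l\le k. \tag{2.6}
$$

**Lemma 2.3** *For every $y\in\mathcal X_k$, we have $M(y+e_k)\ge P_kM(y)$.*

*Proof.* Define
$$
A=\alpha-L_k+\sum_{l<k}\lambda_l(I-P_l),\qquad \rho=\sum_{l<k}\lambda_l\rho_l,
$$
and let $\sigma$ be the positive constant $A\mathbf 1$. By (2.2) and (2.6),
$$
M=AV-\rho\quad\text{on }\mathcal X_k. \tag{2.7}
$$
The operators $P_l$ are mixtures of the transition operators of $Y$, so they commute with one another. By (2.7) the function $L_kV$ is bounded, and the backward and forward equations give $L_kP_kV=P_kL_kV$. Therefore $AP_kV=P_kAV$.

Put $U(y)=V(y+e_k)=\rho_k+P_kV(y)$. Since $\Delta_k\ge0$,
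$$
(L_kV)(y+e_k)=L_kU(y)-\theta\Delta_k(y)\le L_kU(y),
$$
$$
(P_lV)(y+e_k)=P_lU(y)-\mathbb E_y\big[e^{-\alpha\tau_l}(1-e^{-\theta\tau_l})\Delta_k(Y_{\tau_l})\big]\le P_lU(y).
$$
Applying (2.7) at $y+e_k$, we obtain
$$
M(y+e_k)\ge AU(y)-\rho=\sigma\rho_k+P_k(M+\rho)(y)-\rho=P_kM(y)+\gamma,
$$
where $\gamma=\sigma\rho_k-\rho\,(1-\mathbb Ee^{-\alpha\tau_k})$.

It remains to show that $\gamma\ge0$. This constant does not depend on $\lambda_k,\dots,\lambda_K$, so we may set those rates to zero. Then $0$ is absorbing for $Y$, and (2.7) gives $V(0)=\rho/\sigma$. By (2.6) and Lemma 2.2, both applied to this reduced system,
$$
0\le\Delta_k(0)=\rho_k-(1-\mathbb Ee^{-\alpha\tau_k})\rho/\sigma=\gamma/\sigma. \qquad ∎
$$

**Lemma 2.4** *If $s_j>0$, then $D_j(s)\le M(s)$.*

*Proof.* Put $R_j=M-D_j$ and $k=a_s$. If $j=k$, then $R_j(s)=0$. Otherwise write $s=y+e_j+e_k$, so that
$$
D_j(s)=\mu_j[V(y+e_{j-1}+e_k)-V(s)]+\eta\,[V(s)-V(y+e_k)].
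$$
The states $y$, $y+e_{j-1}$ and $y+e_j$ all lie in $\mathcal X_k$, so (2.6) applies to every term. The one customer by which these states differ survives until $\tau_k$ with conditional probability $e^{-\theta\tau_k}$. Thus
$$
D_j(s)=\mathbb E_y\big[e^{-\beta\tau_k}D_j(Y_{\tau_k}+e_j)\big].
$$
By Lemma 2.3 and $M\ge0$,
$$
M(s)\ge P_kM(y+e_j)\ge\mathbb E_y\big[e^{-\beta\tau_k}M(Y_{\tau_k}+e_j)\big].
$$
Hence $R_j(s)\ge\mathbb E_y[e^{-\beta\tau_k}R_j(Y_{\tau_k}+e_j)]$. The function $R_j$ is bounded and $\max_k\mathbb Ee^{-\beta\tau_k}<1$, so its infimum cannot be negative. ∎

Lemmas 2.1, 2.2 and 2.4 give our first theorem.

**Theorem 2.1** *Suppose that $h_l=0$ for $l\ge2$. Then SREPT is optimal for all arrival rates $\lambda_1,\dots,\lambda_K$, all phase rates $\mu_1,\dots,\mu_K$, all $\theta>0$ and all $\theta_0\in[0,\theta]$.*

### 2.3 Optimality of SREPT for increasing completion rates

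We now allow any rates satisfying (2.1). We assume that $\theta_0=\theta$ and that all customers arrive in phase $K$, at rate $\lambda$.

Write a state as a *sorted list* of phases $x_1\le\dots\le x_n$. SREPT serves this list in order and appends arrivals at the end. For a list $r$, let $r(t)$ be the random list obtained by running the idle system, with generator $L$, for time $t$. Let $(x,r)$ denote $r$ with an entry $x$ placed in front. Define
$$
b_r(t)=e^{-\beta t}\big(\beta+\mathbb EM(r(t))\big),\qquad m_l=\mathbb E\int_0^{S_l}e^{-\beta v}\,dv,\qquad \chi(t)=\frac{\theta}{e^{\theta t}-1}.
$$
Then $m_l$ is nondecreasing in $l$, $\mathbb Ee^{-\beta S_l}=1-\beta m_l$, and $\chi$ is decreasing.

#### 2.3.1 Proof of $M\ge0$

**Lemma 2.5** *We have $M\ge0$. Moreover, for every sorted list $(x,r)$,*
$$
M(x,r)=\mathbb E\,b_r(S_x), \tag{2.8}
$$
$$
b_{(x,r)}(t)=\beta e^{-(\beta+\theta)t}+(1-e^{-\theta t})\,b_r(t)+e^{-\theta t}\,\mathbb E\,b_r(t+S_x). \tag{2.9}
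$$

*Proof.* The set of lists whose entries are all at least $x$ is closed under the idle dynamics. On this set, for $l\le x$, we have $M(l,\cdot)=h_l(1-\Delta_l)+\nu_l(\Delta_{l-1}-\Delta_l)$. Applying $\beta-L$ and using (2.3) gives
$$
(\beta-L)M(l,\cdot)=h_l\big[\beta+M(\cdot)-M(l,\cdot)\big]+\nu_l\big[M(l-1,\cdot)-M(l,\cdot)\big].
$$
Run a phase process from $x$, independently of $r(t)$, until it completes at time $S_x$. Dynkin's formula yields $M(x,r)=\mathbb E[e^{-\beta S_x}(\beta+M(r(S_x)))]$, which is (2.8). Since $M$ is bounded, $M(0)=0$ and $\max_x\mathbb Ee^{-\beta S_x}<1$, this identity also rules out $\inf M<0$.

Finally, $(x,r)(t)$ equals $(x,r(t))$ with probability $e^{-\theta t}$ and equals $r(t)$ otherwise. Together with (2.8) and the Markov property, this gives (2.9). ∎

#### 2.3.2 Proof of $D_j\le M$

The next lemma limits how fast the value of server time can change after customers have accumulated for time $t$. Only the upper bound is used later, but the induction needs both.

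**Lemma 2.6** *Let $r$ be a sorted list, possibly empty, whose entries are all at least $y\in\{1,\dots,K\}$. Then $b_r$ is continuously differentiable on $(0,\infty)$, and*
$$
-2\beta-\chi(t)\le m_y\,e^{\beta t}\,b_r'(t)\le\chi(t). \tag{2.10}
$$

*Proof.* The interval in (2.10) contains $0$, and $m_y$ is nondecreasing in $y$. It therefore suffices to take $y$ equal to the first entry of $r$, or $y=K$ if $r$ is empty. With $\delta_r(t)=e^{-\beta t}-m_yb_r(t)$, the claim is equivalent to
$$
|\delta_r'(t)|\le e^{-\beta t}\,(\beta+\chi(t)). \tag{2.11}
$$
We use induction on the length of $r$, and write $p=e^{-\theta t}$.

*The empty list.* Put $d(t)=e^{\beta t}\delta_\emptyset(t)=1-m_K(\beta+\mathbb EM(\emptyset(t)))$. This function is bounded, and $d(0)=1-\beta m_K\in(0,1)$. The list $\emptyset(t)$ consists of a Poisson number of entries $K$, with mean $\lambda(1-p)/\theta$. Hence
$$
\frac{d}{dt}\,\mathbb EM(\emptyset(t))=\lambda p\,\mathbb E\big[M(K,\emptyset(t))-M(\emptyset(t))\big].
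$$
By (2.8), this becomes
$$
d'(t)=-\lambda e^{-\theta t}\Big(d(t)-\mathbb E\big[e^{-\beta S_K}d(t+S_K)\big]\Big). \tag{2.12}
$$
In particular, $c_0=\lim_{t\to\infty}d(t)$ exists.

A bounded solution of (2.12) is determined by this limit. Indeed, let $\varepsilon(t)$ be the supremum over $[t,\infty)$ of the absolute difference of two such solutions. Then $\varepsilon(t)\le2\lambda\int_t^\infty e^{-\theta u}\varepsilon(u)\,du$. Iterating gives $\varepsilon(t)\le\varepsilon(0)(2\lambda/\theta)^n/n!$ for every $n$, so $\varepsilon=0$.

Substitution in (2.12) now shows that
$$
d(t)=\sum_{n\ge0}c_np^n,\qquad c_{n+1}=\frac{\lambda\,\big(1-\mathbb Ee^{-(\beta+n\theta)S_K}\big)}{(n+1)\theta}\,c_n .
$$
The $c_n$ have a common sign and sum to $d(0)\in(0,1)$. They are therefore nonnegative, and $0\le d\le1$. Since $np^n\le p+\dots+p^n\le p/(1-p)$,
$$
|d'(t)|=\theta\sum_n nc_np^n\le\frac{\theta p}{1-p}=\chi(t).
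$$
As $e^{\beta t}\delta_\emptyset'=d'-\beta d$, inequality (2.11) follows.

*The induction step.* Consider a sorted list $(y,r)$, and define both $\delta_{(y,r)}$ and $\delta=\delta_r$ using $m_y$. By the induction hypothesis, $\delta$ satisfies (2.11). Equation (2.9) and the identity $\mathbb Ee^{-\beta S_y}=1-\beta m_y$ give
$$
\delta_{(y,r)}(t)=(1-p)\,\delta(t)+p\,\mathbb E\,\delta(t+S_y).
$$
The bound on $\delta'$ justifies differentiating under the expectation:
$$
\delta_{(y,r)}'(t)=(1-p)\,\delta'(t)+p\,\mathbb E\,\delta'(t+S_y)-\theta p\,\mathbb E\int_0^{S_y}\delta'(t+v)\,dv .
$$
Because $\chi$ is decreasing,
$$
|\delta_{(y,r)}'(t)|\le e^{-\beta t}(\beta+\chi(t))\,\big[1-p+p(1-\beta m_y)+\theta p\,m_y\big].
$$
The bracket equals $1-\alpha p\,m_y\le1$, which proves (2.11). ∎

For any list $s=(x_1,\dots,x_n)$, sorted or not, let $W(s)$ be the discounted value of serving it in list order, with arrivals appended at the end. Then $W=V$ on sorted lists. For sorted $s$, define
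$$
G_i=h_{x_i}\big[1+W(s\text{ with entry }i\text{ deleted})-W(s)\big]+\nu_{x_i}\big[W(s\text{ with entry }i\text{ lowered by one})-W(s)\big].
$$
If $i$ is the first position holding phase $l$, all these lists are sorted, so $G_i=D_l(s)$. In particular $G_1=M(s)$. The following lemma therefore gives $D_l\le M$.

**Lemma 2.7** *For every sorted list, $G_1\ge G_2\ge\dots\ge G_n$.*

*Proof.* Let $w_i$ be the time at which the first $i-1$ customers have all left, with $w_1=0$. It is independent of the arrivals and of the patience times of the other customers. Put $r^i=(x_{i+1},\dots,x_n)$.

The three lists in $G_i$ produce the same completions up to time $w_i$. At that time they are sorted. They coincide unless customer $i$ is still present, which has conditional probability $e^{-\theta w_i}$. Hence
$$
G_i-h_{x_i}=\mathbb E\Big[e^{-\beta w_i}\big(M(x_i,r^i(w_i))-h_{x_i}\big)\Big].
$$
By (2.8),
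$$
G_i=\mathbb E\big[h_{x_i}(1-e^{-\beta w_i})+b_{r^i}(w_i+S_{x_i})\big]. \tag{2.13}
$$

Fix $i<n$, and write $x=x_i$, $y=x_{i+1}$ and $b=b_{r^{i+1}}$. From now on we condition on $w_i=w$. Let $\xi$ be the patience time of customer $i$, which is exponential with rate $\theta$, and put $T=w+S_x$. Then $w_{i+1}=T$ if $\xi\ge T$, and $w_{i+1}=\xi\vee w$ otherwise. By (2.9), the conditional expectations in (2.13) for $i$ and $i+1$ are
$$
\Gamma_i=h_x(1-e^{-\beta w})+\beta\,\mathbb Ee^{-(\beta+\theta)T}+\mathbb E[b(T);\xi<T]+\mathbb E[b(T+S_y);\xi\ge T],
$$
$$
\Gamma_{i+1}=h_y(1-\mathbb Ee^{-\beta w_{i+1}})+\mathbb E[b((\xi\vee w)+S_y);\xi<T]+\mathbb E[b(T+S_y);\xi\ge T].
$$
Here $S_x$, $S_y$ and $\xi$ are independent.

For a phase process $X$ started at $z\le y$, define
$$
\kappa_z(v)=\mathbb E\big[h_{X_v}-h_y;\ S_z>v\big]\ge0 .
$$
This is the density of $S_z$ at $v$ minus $h_y\mathbb P(S_z>v)$. Put
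$$
I=\int_w^\infty e^{-(\beta+\theta)u}\,\kappa_x(u-w)\,du\ \ge 0 .
$$
For $u>w$ we have $\mathbb P(w_{i+1}>u)=e^{-\theta u}\,\mathbb P(S_x>u-w)$, so
$$
e^{-\beta w}-\mathbb Ee^{-\beta w_{i+1}}=\beta\int_w^\infty e^{-(\beta+\theta)u}\,\mathbb P(S_x>u-w)\,du .
$$
Subtracting $\Gamma_{i+1}$ from $\Gamma_i$ therefore gives
$$
\Gamma_i-\Gamma_{i+1}=(h_x-h_y)(1-e^{-\beta w})+\beta I-\mathbb E\big[b((\xi\vee w)+S_y)-b(T);\ \xi<T\big]. \tag{2.14}
$$
We show that the last expectation is at most $\theta I$.

First take $z\le y$ and $t\ge0$, and couple $X$ from $z$ and $X'$ from $y$ monotonically. By Lemma 2.6,
$$
b(t+S_y)-b(t+S_z)\le\chi(t+S_z)\,e^{-\beta(t+S_z)}\cdot\frac1{m_y}\int_0^{S_y-S_z}e^{-\beta v}\,dv .
$$
The integral vanishes unless $X$ completes alone. In that case $X'$ is in a phase at most $y$, so the integral has conditional mean at most $m_y$. Moreover, $X$ completes alone at rate $h_X-h_{X'}\le h_X-h_y$. Consequently,
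$$
\mathbb E\,b(t+S_y)-\mathbb E\,b(t+S_z)\le\int_0^\infty\chi(t+v)\,e^{-\beta(t+v)}\,\kappa_z(v)\,dv . \tag{2.15}
$$

Now condition on $\xi$ and put $t=\xi\vee w$. The event $\{\xi<T\}$ is then $\{S_x>t-w\}$. On this event, apply (2.15) with $z=X_{t-w}$, where $X$ is now the phase process defining $S_x$. The Markov property gives
$$
\mathbb E\big[\kappa_{X_{t-w}}(v);\ S_x>t-w\big]=\kappa_x(t-w+v).
$$
After averaging over $\xi$, the last expectation in (2.14) is therefore at most
$$
\mathbb E\int_{\xi\vee w}^\infty\chi(u)e^{-\beta u}\kappa_x(u-w)\,du=\int_w^\infty(1-e^{-\theta u})\,\chi(u)\,e^{-\beta u}\kappa_x(u-w)\,du=\theta I .
$$
Since $h_x\ge h_y$, we conclude that $\Gamma_i-\Gamma_{i+1}\ge(\beta-\theta)I\ge0$. Averaging over $w$ completes the proof. ∎

Lemmas 2.1, 2.5 and 2.7 give our second theorem.

**Theorem 2.2** *Suppose that $h_1\ge\dots\ge h_K$, that all customers arrive in phase $K$, and that $\theta_0=\theta$. Then SREPT is optimal for all $\lambda$, all $\theta>0$ and all $\nu_2,\dots,\nu_K$. From the empty state, with ties broken by order of arrival, it coincides with FCFS.*

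## 3 General Service Times

The system now starts empty, and customers arrive at rate $\lambda>0$. Their service requirements $B_1,B_2,\dots$ are independent copies of a random variable $B\in(0,\infty)$, with survival function $\bar F$. No moment or density assumption is made. Policies may randomize and may use past arrivals, departures and attained service. We treat two cases, each with a candidate policy $\pi^*$.

* **Known service times.** Each $B_i$ is revealed on arrival, $\theta_0\in[0,\theta]$, and $\pi^*$ is SRPT.
* **Unknown service times.** Each $B_i$ is revealed only on completion, $\theta_0=\theta$, and $\pi^*$ is FCFS. We assume that $B$ has *increasing hazard rate* (IHR): for each $u>0$, the ratio $\bar F(t+u)/\bar F(t)$ is nonincreasing on $\{t\ge0:\bar F(t)>0\}$.

To construct abandonments, give each customer a Poisson clock of rate $\theta$, started on arrival, whose rings carry independent marks uniform on $[0,\theta]$. A customer receiving effort $u\in[0,1]$ abandons at a ring whose mark is at most $\theta-\eta u$.

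For $n\ge2$, *system $n$* has the same arrivals and clocks. In it, customer $i$ requires
$$
N_i=\min\big\{\lceil(n-n^{2/3})B_i\rceil,\ n^2\big\}
$$
stages. Stage $j$ has length $\zeta_{ij}/n$, where the $\zeta_{ij}$ are independent unit exponentials. Let $B_i^n$ be the total length of these stages. By the law of the iterated logarithm, almost surely
$$
B_i^n=B_i-n^{-1/3}B_i+o(n^{-1/3}). \tag{3.1}
$$

In the known case, let the phase be the number of remaining stages. Then Theorem 2.1 applies to system $n$.

In the unknown case, only the number of finished stages is observed. A customer who reaches stage $j$ completes at the end of it with probability
$$
q_j=1-\frac{\bar F\big(j/(n-n^{2/3})\big)}{\bar F\big((j-1)/(n-n^{2/3})\big)}\quad(j<n^2),\qquad q_{n^2}=1 .
$$
By the IHR property, $q_j$ is nondecreasing. Let $K$ be the largest possible value of $N_i$, and identify stage $j$ with phase $K+1-j$. This phase has rates $h=nq_j$ and $\nu=n(1-q_j)$, so Theorem 2.2 applies.

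In both cases, let $J_\alpha^n$ be the value of SREPT in system $n$.

**Lemma 3.1** *Every policy $\pi$ in the original system satisfies $J_\alpha(\pi)\le\liminf_nJ_\alpha^n$.*

*Proof.* Let the controller of system $n$ observe all rings and marks as they occur. Reveal $B_i$ on arrival in the known case, and when customer $i$ completes in system $n$ in the unknown case. Given $N_i$, the variable $B_i$ is independent of everything else that drives system $n$. This information therefore leaves the transition rates unchanged.

The controller simulates the original system under $\pi$ and gives each customer the same effort as in the simulation. Effort assigned to a customer who has already left is spent idling. In the unknown case, the simulation treats customer $i$ as unfinished at least until $B_i$ is revealed. If the simulated history is ever found to be inconsistent, the controller idles from then on.

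Fix $T$. By (3.1), almost surely, for all large $n$ we have $B_i^n<B_i$ for every customer arriving by time $T$. The simulation is then exact on $[0,T]$. Each customer completed by $\pi$ in this interval is completed no later in system $n$. By Fatou's lemma and the optimality of SREPT in system $n$,
$$
\mathbb E^\pi\int_0^Te^{-\alpha t}\,dC(t)\le\liminf_nJ_\alpha^n .
$$
Now let $T\to\infty$. ∎

The proof of the next lemma is in the Appendix.

**Lemma 3.2** *We have $J_\alpha^n\to J_\alpha(\pi^*)$. Moreover, $\mathbb E^{\pi^*}C(t)/t$ converges as $t\to\infty$.*

Lemmas 3.1 and 3.2 show that $\pi^*$ maximizes every $J_\alpha$. By (2.4), it also maximizes $g$. This proves the following two theorems.

**Theorem 3.1** *Suppose that service times are known on arrival. For every service time distribution, all $\lambda,\theta>0$ and every $\theta_0\in[0,\theta]$, SRPT maximizes the long-run average throughput. It also maximizes the expected discounted number of completions at every discount rate.*

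**Theorem 3.2** *Suppose that service times are unknown and IHR, and that $\theta_0=\theta$. For all $\lambda,\theta>0$, FCFS maximizes the long-run average throughput. It also maximizes the expected discounted number of completions at every discount rate.*

Theorem 3.2 covers, for example, uniform and deterministic service times, and gamma and Weibull service times with shape parameter at least one.

## 4 Dependence on the Abandonment Rate

The optimal policies found so far do not depend on $\theta$. We now show that this can fail without (2.1). Take $K=3$ and $\theta_0=\theta$, let all customers arrive in phase $3$ at rate $\lambda$, and set
$$
(h_3,\nu_3)=(1,1),\qquad(h_2,\nu_2)=(0,4),\qquad h_1=4 .
$$
The expected remaining service times in phases $3,2,1$ are $3/4,\ 1/2,\ 1/4$, so SREPT is again FCFS. We consider stationary policies, since a history-dependent policy could estimate $\theta$.

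**Theorem 4.1** *For all sufficiently small $\lambda>0$, every stationary policy that maximizes long-run average throughput serves phase $2$ in state $e_2+e_3$ if $\theta=1$, and serves phase $3$ there if $\theta=12$. In particular, no stationary policy maximizes throughput at both rates.*

*Proof.* Write $D_l[f]$ for $D_l$ with $f$ in place of $V$. The optimal discounted value $V_\alpha^*$ satisfies the standard optimality equation (see [6])
$$
(\alpha-L)V_\alpha^*(s)=\max\big\{0,\ D_l[V_\alpha^*](s):s_l>0\big\}.
$$
A controller can ignore the initial customers, and can also simulate initial customers who are absent. Hence $0\le V_\alpha^*(s)-V_\alpha^*(0)\le|s|$, where $|s|=\sum_ls_l$. Also $\alpha V_\alpha^*(0)\le\lambda$. Letting $\alpha\downarrow0$ along a subsequence gives $g^*\in[0,\lambda]$ and a function $u$ with $0\le u(s)\le|s|$ such that
$$
g^*=Lu(s)+\max\big\{0,\ D_l[u](s):s_l>0\big\}. \tag{4.1}
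$$

Under a stationary policy, the queue length is dominated by that of an M/M/∞ queue. The stationary distribution is therefore unique and has all moments. Averaging (4.1) over it shows that $g^*$ minus the policy's throughput equals the mean amount by which its actions miss the maximum. Thus a throughput-maximizing stationary policy must attain the maximum in each of its recurrent states.

As $\lambda\downarrow0$, every pointwise limit point of $u$ solves (4.1) with $\lambda=g^*=0$. That equation can be solved recursively. For one customer it gives $u(e_l)=\varphi_l:=\mathbb Ee^{-\theta S_l}$, and serving is strictly better than idling. For two customers, write $u(e_x+e_y)=\varphi_x+\varphi_y-\ell_{xy}$. Then
$$
\ell_{xy}=\min\left\{\frac{\theta\varphi_y+\nu_x\ell_{x-1,y}}{2\theta+\mu_x},\ \ \frac{\theta\varphi_x+\nu_y\ell_{x,y-1}}{2\theta+\mu_y},\ \ \frac{\varphi_x+\varphi_y}{2}\right\}.
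$$
The three terms correspond to serving $x$, serving $y$ and idling. An action attains the maximum in (4.1) exactly when its term attains this minimum. The recursion gives the following values.

| $\theta$ | $\varphi_1$ | $\varphi_2$ | $\varphi_3$ | $\ell_{11}$ | $\ell_{12}$ | $\ell_{22}$ | $\ell_{13}$ |
|---|---|---|---|---|---|---|---|
| 1 | 4/5 | 16/25 | 41/75 | 2/15 | 8/75 | 8/45 | 41/450 |
| 12 | 1/4 | 1/16 | 17/224 | 3/28 | 3/112 | 3/98 | 51/1568 |

The three candidates for $\ell_{23}$ are then as follows.

| $\theta$ | serve phase 2 | serve phase 3 | idle |
|---|---|---|---|
| 1 | **41/270 ≈ 0.152** | 46/225 ≈ 0.204 | 89/150 ≈ 0.593 |
| 12 | 51/1372 ≈ 0.037 | **153/5096 ≈ 0.030** | 31/448 ≈ 0.069 |

The maximizers in states $e_3$ and $e_2+e_3$ are unique, so they remain the unique maximizers for all small $\lambda>0$. State $e_3$ is recurrent under every stationary policy, so a throughput-maximizing policy serves the customer there. This makes $e_2$, and hence $e_2+e_3$, recurrent. The policy must therefore take the stated action in $e_2+e_3$. ∎

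## 5 Concluding Remarks

With Poisson arrivals and exponential patience, SRPT maximizes throughput for every distribution of known service times, and FCFS does so for unknown IHR service times. Neither policy depends on the abandonment rate, but Theorem 4.1 shows that this independence fails for general distributions.

Two questions remain open. The first is whether Theorems 2.2 and 3.2 extend to $\theta_0<\theta$. The second is whether (2.1) alone makes SREPT optimal when customers may arrive in any phase. A positive answer would unite Theorems 2.1 and 2.2 with the hyperexponential result of [3, 11], which our theorems do not contain.

## Appendix

**Proof of Lemma 3.2**

*Convergence of the values.* Both $\pi^*$ and SREPT keep the customers in a line and serve its head. In the unknown case an arrival joins the end of the line. In the known case it is placed behind exactly those customers whose remaining work, or remaining number of stages, does not exceed its own.

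Call arrivals and clock rings *external epochs*, and condition on the service requirements and the marks. Any finite collection of external epochs has a joint density, and only finitely many fall in a bounded interval. The evolution under $\pi^*$ is determined by two kinds of comparison.

(a) The projected completion time of the head is compared with the next external epoch. The former is an affine function of earlier external epochs.

(b) In the known case, the requirement of an arrival is compared with the remaining work of a customer already present. If that customer has received service, its latest stretch of service ended at an arrival epoch $t$, possibly the current one. Its remaining work is then an affine function of the external epochs before $t$, minus $t$.

Only countably many affine functions can occur. Almost surely, therefore, the only ties are between two unserved customers with equal requirements. Such customers have equal numbers of stages, so system $n$ breaks the tie in the same way.

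By the strong law of large numbers, the number of stages that customer $i$ has left after $v$ units of service, divided by $n$, converges almost surely to $(B_i-v)^+$, uniformly in $v$. Also $B_i^n\to B_i$ by (3.1). Induction over successive events now shows that each strict comparison has the same outcome in system $n$ for all large $n$, and that the event times converge.

Hence the discounted reward from each customer converges almost surely. That reward is at most $e^{-\alpha t_i}$, where $t_i$ is the arrival time, and $\mathbb E\sum_ie^{-\alpha t_i}=\lambda/\alpha$. Dominated convergence gives $J_\alpha^n\to J_\alpha(\pi^*)$.

*Existence of the long-run average.* The system regenerates whenever it empties. By the renewal reward theorem, it suffices to show that the mean cycle length is finite. If $\theta_0>0$, this follows by comparison with an M/M/∞ queue with service rate $\theta_0$.

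If $\theta_0=0$, then $\pi^*$ is SRPT. The number of waiting customers is dominated by an M/M/∞ queue with service rate $\theta$. Choose $c$ with $\mathbb P(B\le c)>0$. From any state with one customer, the system empties within time $c+2$ with probability bounded away from zero, as the following two cases show.

* If the remaining work is at most $c+1$, it suffices that nobody arrives.
* Otherwise, it suffices that exactly one customer arrives, that it arrives during the first time unit with requirement at most $c$, and that the preempted customer abandons while the newcomer is served.

After a failed attempt, the M/M/∞ comparison gives a uniform bound on the expected time to return to at most one customer. The number of attempts has a geometric tail, so the mean cycle length is finite. ∎
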